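# THE FREQUENTIST PRICE OF BAYESIAN RATE OPTIMALITY IN RANKING AND SELECTION UNDER UNKNOWN VARIANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For ranking and selection with independent normal samples and unknown variances, Du, Gao, and Ryzhov (2025) found the allocation that maximizes the convergence rate of the Bayesian probability of false selection. We study how far this guarantee extends to the frequentist error probability. If a policy attains the optimal Bayesian rate on all instances where that rate exceeds $\gamma$, then its frequentist error exponent is at most $\gamma$ on every instance, however easy. This bound is exact. For each $\gamma>0$ and any number of alternatives, one such policy, which knows the budget, has exponent $\gamma$ on all instances whose optimal rate is at least $350\gamma$. If optimality is instead required outside an indifference zone of width $\delta$, we find the best exponent to first order as $\delta\to0$ at each instance with distinct means. It depends on the means only through their order.

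## 1 INTRODUCTION

In fixed-budget ranking and selection (R&S), a given number of simulation samples is divided among finitely many alternatives, after which the one that appears to have the largest mean is selected. The quality of a method is usually measured by the probability of false selection (PFS), which has two versions. The Bayesian PFS is the posterior probability that the selection is wrong (Russo 2020). The frequentist PFS is the probability of a wrong selection over repeated runs on a fixed instance (Glynn and Juneja 2004). For normal samples with known variances and a fixed allocation, the two decay at the same exponential rate.

Unknown variances change the picture. Ryzhov (2016) found that the sampling ratios of expected improvement (EI) then become logarithmic in the standardized gaps. Du, Gao, and Ryzhov (2025) explained this by deriving the rate function of the Bayesian PFS and its optimal allocation, which differs from the known-variance one. The same optimization problem governs fixed-confidence selection (Jourdan et al. 2023), and Du, Ryzhov, and Gao (2025) gave a sequential procedure that attains the optimal rate. These results describe the posterior along typical runs. They do not say how often a policy that learns the allocation selects the wrong alternative.

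For other allocations, several negative answers are known. Wu and Zhou (2018) showed that underestimated variances make the frequentist PFS of optimal computing budget allocation (OCBA) subexponential when the initial sample size is fixed. Komiyama et al. (2022) gave Bernoulli instances on which the fixed-confidence allocation performs arbitrarily poorly under a fixed budget. The closest work is Li and Wan (2026). They proved that, under unknown variances, every consistent policy that converges to the known-variance allocation on all instances has frequentist exponent zero. They also gave a criterion for when a general target allocation forces exponent zero, and restored exponential decay by diverting part of the budget to equal allocation.

This research finds the value of the best exponent for policies that keep exact Bayesian optimality on a class of instances. There are three results.

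1. Optimality on all instances with optimal rate above $\gamma$ limits the frequentist exponent to $\gamma$ on every instance (Theorem 1). The hardest instances on which a policy is optimal thus limit its reliability on the easiest ones.
2. For $\gamma>0$, a single such policy has a positive exponent on every instance, and exponent exactly $\gamma$ whenever the optimal rate is at least $350\gamma$ (Theorem 2).
3. Suppose optimality is required whenever the best mean leads by more than $\delta$. At an instance with means $\mu_1>\dots>\mu_k$ and variances $\sigma_j^2$, the best exponent is $(1+o(1))\frac{\delta^2}{2}\min_j\max\{1,j-1\}/\sigma_j^2$ as $\delta\to0$ (Theorem 3).

On either class, converging to the known-variance allocation still forces exponent zero. The two allocations can therefore be told apart by a purely frequentist criterion.

Our lower bound on the PFS starts from the construction of Li and Wan (2026), in which the variance of one alternative tends to zero. Two further ingredients are needed. The first is the exact asymptotic share of such alternatives under the new allocation, whose rate function has no closed form. The second is a matching policy. It cannot reserve a fraction of the budget for exploration, since that would destroy optimality. We show that sample sizes in the ratios of EI, which the optimal allocation already contains, give enough protection if they are collected first.

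Section 2 sets up the problem. Section 3 proves the lower bound, Section 4 constructs the matching policies, and Section 5 concludes.

## 2 PROBLEM FORMULATION

There are $k\ge2$ alternatives. The samples $Y_{a1},Y_{a2},\dots$ of alternative $a$ are $\mathcal N(\mu_a,\sigma_a^2)$ with $\sigma_a>0$, and all samples are independent. Let $\Theta$ be the set of instances $\theta=(\mu_a,\sigma_a)_{a=1}^k$ with a unique best alternative $a^*$. The gaps are $\Delta_a\triangleq\mu_{a^*}-\mu_a$ for $a\ne a^*$ and $\Delta_{a^*}\triangleq\min_{a\ne a^*}\Delta_a$.

A *policy* specifies, for each budget $n$, a sequential and possibly randomized rule for taking $n$ samples. It may use $n$ but not $\theta$. Let $\vec N=(N_1,\dots,N_k)$ be the sample sizes. The alternatives have independent proper Normal-Gamma priors, and the selection $\hat a^*$ has the largest posterior mean. Writing $X_a$ for the unknown mean under the posterior $\mathbb P_n$, the Bayesian PFS is

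$$PFS_n\triangleq\mathbb P_n\big(\cup_{a\ne\hat a^*}\{X_{\hat a^*}\le X_a\}\big).$$

The frequentist exponents $\underline e(\theta)$ and $\overline e(\theta)$ are the lower and upper limits of $-n^{-1}\log\mathbb P_\theta(\hat a^*\ne a^*)$.

### 2.1 Optimal Allocation and EI under Unknown Variances

Let $\ell(z)\triangleq\frac12\log(1+z^2)$. Concavity of the logarithm gives

$$\ell(uz)\ge u^2\ell(z),\qquad 0\le u\le1. \tag{1}$$

For a nonnegative vector $\vec p$, define

$$\mathscr R_a(\vec p;\theta)\triangleq\min_x\Big[p_a\ell\Big(\frac{x-\mu_a}{\sigma_a}\Big)+p_{a^*}\ell\Big(\frac{x-\mu_{a^*}}{\sigma_{a^*}}\Big)\Big],\qquad \mathscr R(\vec p;\theta)\triangleq\min_{a\ne a^*}\mathscr R_a(\vec p;\theta). \tag{2}$$

The minimum over $x$ is attained in $[\mu_a,\mu_{a^*}]$, so $\mathscr R$ is jointly continuous. It is homogeneous of degree one in $\vec p$.

Let $\mathscr R^*(\theta)$ be the maximum of $\mathscr R$ over probability vectors. By Theorem 3 of Du, Gao, and Ryzhov (2025), the maximizer $\vec p^{\,*}(\theta)$ is unique and has positive entries. The maximum theorem then shows that $\mathscr R^*$ and $\vec p^{\,*}$ are continuous on $\Theta$.

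Let $h_a\triangleq1/\ell(\Delta_a/\sigma_a)$ and $H\triangleq\sum_ah_a$. In the limit, EI samples the suboptimal alternatives in proportion to $h_a$ (Ryzhov 2016). The next lemma relates these weights to the optimum. Its last assertion parallels a known-variance bound of Garivier and Kaufmann (2016).

**Lemma 1** *For every $\theta\in\Theta$ and every $a$, we have $p_a^*\ge\mathscr R^*h_a$. For every $j$ and $\lambda\in[1/2,1)$,*

$$\frac1{\mathscr R^*}\le\frac{h_j}{\lambda}+\frac{H-h_j}{1-\lambda}. \tag{3}$$

*In particular, $H\le1/\mathscr R^*\le2H$.*

*Proof.* For the first claim with $a\ne a^*$, take $x=\mu_{a^*}$ in (2). For $a^*$, take $x=\mu_a$ with $a$ a second-best alternative.

Next, let $t_j=h_j/\lambda$ and $t_a=h_a/(1-\lambda)$ for $a\ne j$. At $x=\mu_a+u\Delta_a$ with $u\in[0,1]$, (1) and the Cauchy–Schwarz inequality bound the objective of $\mathscr R_a(\vec t;\theta)$ below by

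$$u^2\frac{t_a}{h_a}+(1-u)^2\frac{t_{a^*}}{h_{a^*}}\ge\Big(\frac{h_a}{t_a}+\frac{h_{a^*}}{t_{a^*}}\Big)^{-1}\ge1 .$$

Homogeneity gives (3). The last assertion follows by summing the first claim and by taking $\lambda=1/2$. ∎

### 2.2 Rate-Optimal Policies

We call a policy *rate-optimal* at $\theta$ if $-n^{-1}\log PFS_n\to\mathscr R^*(\theta)$ in $\mathbb P_\theta$-probability. Du, Gao, and Ryzhov (2025) identified (2) as the rate of $PFS_n$ for fixed positive proportions. We need a version that covers arbitrary policies.

**Lemma 2** *A policy is rate-optimal at $\theta\in\Theta$ if and only if $\vec N/n\to\vec p^{\,*}(\theta)$ in probability. In that case, $\mathbb P_\theta(\hat a^*=a^*)\to1$.*

*Proof.* Use the same sample sequences for all budgets, and fix a realization on which the sample means and variances converge to their true values. After $m$ samples, $X_a$ has the Student density

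$$c_m\tau_m^{-1}\big(1+(x-\hat\mu_m)^2/\tau_m^2\big)^{-(m+\nu)/2},$$

where $\nu>1$ is fixed, $\hat\mu_m\to\mu_a$, $\tau_m\to\sigma_a$, and $\log c_m=O(\log m)$.

For fixed $x\ge\mu_a$, the logarithm of the posterior probability of $\{X_a\ge x\}$ is therefore $-m\ell((x-\mu_a)/\sigma_a)+o(m)$. For the lower bound, integrate over a short interval to the right of $x$. For the upper bound, replace the factor with power $-m/2$ by its maximum on $[x,\infty)$ and integrate the rest. Each such probability is positive, so the error is $o(n)$ uniformly over $0\le m\le n$. Left tails are handled in the same way.

For $a\ne a^*$, take a grid $\mu_a=x_0<\dots<x_J=\mu_{a^*}$. The event $\{X_{a^*}\le X_a\}$ contains each event $\{X_{a^*}\le x_j\le X_a\}$. It is covered by $\{X_{a^*}\le x_0\}$, $\{X_a\ge x_J\}$, and the events $\{X_a\ge x_{j-1},X_{a^*}\le x_j\}$. Using posterior independence and refining the grid gives

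$$\log PFS_n=-n\mathscr R(\vec N/n;\theta)+o(n), \tag{4}$$

uniformly over all $\vec N$ for which $\hat a^*=a^*$.

If $\hat a^*=a\ne a^*$, then $\min\{N_a,N_{a^*}\}$ is bounded by a constant depending only on the realization, so $\mathscr R(\vec N/n;\theta)=O(1/n)$. Also, $PFS_n\ge\mathbb P_n(X_a\le\mu_a)\mathbb P_n(X_{a^*}\ge\mu_{a^*})=e^{-o(n)}$. Hence (4) holds in this case too.

The equivalence follows from (4), compactness of the simplex, and uniqueness of $\vec p^{\,*}$. The last claim holds because $\vec p^{\,*}$ has positive entries. ∎

We study policies that are rate-optimal at every instance of one of the open classes

$$\mathscr A_\gamma\triangleq\{\theta\in\Theta:\mathscr R^*(\theta)>\gamma\},\qquad\mathscr B_\delta\triangleq\{\theta\in\Theta:\Delta_{a^*}>\delta\}.$$

The first omits the instances on which even the best allocation converges slowly, and $\mathscr A_0=\Theta$. The second omits the usual indifference zone.

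## 3 LOWER BOUND ON THE FREQUENTIST PFS

We first find how many samples the optimal allocation gives to alternatives with very small variances. Fix $\theta\in\Theta$ and a nonempty proper subset $S$ of the alternatives. Let $\theta^s$ be obtained by setting $\sigma_a=s$ for $a\in S$. For $a\ne a^*$, define

$$\mathscr R_a^0(\vec p)\triangleq\begin{cases}\mathscr R_a(\vec p;\theta)&\text{if }a,a^*\notin S,\\ p_c\,\ell(\Delta_a/\sigma_c)&\text{if }\{a,a^*\}\setminus S=\{c\},\\ \infty&\text{if }a,a^*\in S.\end{cases}$$

Let $\mathscr R_0^*\in(0,\infty)$ be the maximum of $\min_{a\ne a^*}\mathscr R_a^0$ over probability vectors. It is the optimal rate when the means in $S$ are treated as known.

**Lemma 3** *As $s\to0$, we have $\mathscr R^*(\theta^s)\to\mathscr R_0^*$, and $p_a^*(\theta^s)\log(1/s)\to\mathscr R_0^*$ for each $a\in S$.*

*Proof.* Placing $x$ at the mean of a member of $S$ shows that $\mathscr R_a(\vec p;\theta^s)\le\mathscr R_a^0(\vec p)$. The functions $\mathscr R^0_a$ are homogeneous and involve only coordinates outside $S$. With $P\triangleq\sum_{a\in S}p_a^*(\theta^s)$, we obtain $\mathscr R^*(\theta^s)\le(1-P)\mathscr R_0^*$, and so

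$$0\le P\le\mathscr R_0^*/\mathscr R^*(\theta^s)-1. \tag{5}$$

Choose $\vec t$ supported outside $S$ with $\min_a\mathscr R_a^0(\vec t)=1$ and $\sum_at_a=1/\mathscr R_0^*$. For $\varepsilon\in(0,1/2)$, let $t'_a=t_a/(1-\varepsilon)^2$ outside $S$ and $t'_a=1/\ell(\varepsilon\Delta_{a^*}/s)$ on $S$.

We claim that $\mathscr R(\vec t\,';\theta^s)\ge1$. Only pairs $\{a,a^*\}$ with a member $c\in S$ need checking. If $|x-\mu_c|\ge\varepsilon\Delta_{a^*}$, the term of $c$ in (2) is at least one. Otherwise, $x$ is at distance at least $(1-\varepsilon)\Delta_a$ from the other mean. The other term is then at least one, directly if that alternative is in $S$ and by (1) if it is not. Therefore

$$\frac1{\mathscr R^*(\theta^s)}\le\frac1{(1-\varepsilon)^2\mathscr R_0^*}+\frac{|S|}{\ell(\varepsilon\Delta_{a^*}/s)}.$$

Set $L=\log(1/s)$ and $\varepsilon=L^{-2}$. The right side of (5) is then at most $(|S|\mathscr R_0^*+o(1))/L$. This proves the first limit and gives $\limsup PL\le|S|\mathscr R_0^*$. By Lemma 1, $\liminf p_a^*(\theta^s)L\ge\mathscr R_0^*$ for each $a\in S$. The second limit follows. ∎

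The Kullback–Leibler divergence of $\mathcal N(y,s^2)$ from $\mathcal N(\mu,\sigma^2)$ is

$$D(y,s;\mu,\sigma)=\frac12\Big(\frac{s^2}{\sigma^2}-1-\log\frac{s^2}{\sigma^2}\Big)+\frac{(y-\mu)^2}{2\sigma^2}, \tag{6}$$

which equals $\log(1/s)+O(1)$ as $s\to0$. This logarithm cancels the one in Lemma 3, and the distance $|y-\mu|$ drops out of the limit. That is why large gaps do not help in the following theorem.

**Theorem 1** *Let $\theta\in\Theta$ be arbitrary.*

1. *If a policy is rate-optimal on $\mathscr A_\gamma$, where $\gamma\ge0$, then $\overline e(\theta)\le\gamma$.*
2. *If a policy is rate-optimal on $\mathscr B_\delta$, where $\delta>0$, then $\overline e(\theta)\le\min_jr_j\,\ell(\delta/\sigma_j)$. Here $r_{a^*}=1$, and $r_j=|\{a\ne j:\mu_a\ge\mu_j-\delta\}|$ for $j\ne a^*$.*

*Proof.* Let $\vartheta^s\in\Theta$ agree with $\theta$ outside a set $S$, and have new fixed means and standard deviation $s$ on $S$. Suppose that its best alternative is not $a^*$, and that the policy is rate-optimal at $\vartheta^s$ for all small $s$.

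For any event $A$ determined by the run, Lemma 1 of Kaufmann et al. (2016) implies

$$\sum_{a\in S}\mathbb E_{\vartheta^s}[N_a]\,D(\vartheta_a^s;\theta_a)\ge\mathbb P_{\vartheta^s}(A)\log\frac1{\mathbb P_\theta(A)}-\log2 .$$

Take $A=\{\hat a^*\ne a^*\}$. By Lemma 2, $\overline e(\theta)\le\sum_{a\in S}p_a^*(\vartheta^s)D(\vartheta_a^s;\theta_a)$. Letting $s\to0$ and using Lemma 3 and (6), we get

$$\overline e(\theta)\le|S|\,\mathscr R_0^*, \tag{7}$$

where $\mathscr R_0^*$ is computed with the new means.

For part 1, take $S=\{c\}$ with $c\ne a^*$, and give $c$ the mean $y>\mu_{a^*}$. Then

$$\mathscr R_0^*=\Big(\sum_{a\ne c}\frac1{\ell((y-\mu_a)/\sigma_a)}\Big)^{-1}, \tag{8}$$

which increases continuously from $0$ to $\infty$ in $y$. Given $\gamma'>\gamma$, choose $y$ so that $\mathscr R_0^*=\gamma'$. Lemma 3 gives $\vartheta^s\in\mathscr A_\gamma$ for small $s$, so (7) yields $\overline e(\theta)\le\gamma'$. Let $\gamma'\downarrow\gamma$.

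For part 2, let $\delta'>\delta$. If $j=a^*$, use the same construction with $y=\mu_{a^*}+\delta'$. If $j\ne a^*$, let $S$ be the set counted by $r_j$ and give its members the mean $\mu_j-\delta'$, so that $j$ becomes best. In both cases $\vartheta^s\in\mathscr B_\delta$, $|S|=r_j$, and $\mathscr R_0^*\le\ell(\delta'/\sigma_j)$. Apply (7) and let $\delta'\downarrow\delta$. ∎

Theorem 1 with $\gamma=0$ shows that a policy that is rate-optimal everywhere has a subexponential frequentist PFS everywhere. Changing the selection rule cannot help, since the proof applies to any rule that is consistent on the class. The obstruction comes from the unknown variances. With two alternatives and known variances, sampling in proportion to the standard deviations attains the optimal Bayesian rate and an equal frequentist exponent on every instance.

The known-variance allocation fares worse. It gives alternative $c$ in (8) a share of only $O(s)$, so the corresponding bound is $O(s\log(1/s))\to0$ (Li and Wan 2026). For large $y$ and small $s$, these instances lie in both $\mathscr A_\gamma$ and $\mathscr B_\delta$. A policy that converges to the known-variance allocation on either class therefore has exponent zero. We show next that the positive values in Theorem 1 can be reached.

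## 4 POLICIES THAT ATTAIN THE BOUND

At any point of a run, let $\hat\theta=(\bar Y_a,\hat\sigma_a)_{a=1}^k$ be the maximum likelihood estimate. Let $\hat\Delta_a$, $\hat h_a$, $\hat H$ and $\hat{\mathscr R}^*$ be the quantities of Section 2 evaluated at $\hat\theta$. Ties have probability zero.

The *leader* is the alternative with the largest sample mean. The *partner* of the leader is the runner-up, and the partner of any other alternative is the leader. If $c$ is the partner of $a$, then

$$|\bar Y_a-\bar Y_c|=\hat\Delta_a\ge\hat\Delta_c. \tag{9}$$

Let $\mathscr C$ be $\mathscr A_\gamma$ or $\mathscr B_\delta$, with $\gamma,\delta>0$. The target $\vec w$ is $\vec p^{\,*}(\hat\theta)$ if $\hat\theta\in\mathscr C$, and equal allocation otherwise. Put $n_0=\lceil\sqrt n\rceil$ and $M=\lfloor n/(2k)\rfloor$. For large $n$, the policy $\pi(\mathscr C)$ runs as follows, updating all estimates after each sample.

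**Step 0.** Sample each alternative $n_0$ times.

**Step 1** (only for $\mathscr C=\mathscr A_\gamma$). Let $\beta=9\gamma$ if $\hat{\mathscr R}^*\ge9\gamma$, and $\beta=\gamma$ otherwise. Define the radius $\rho_a>0$ by $N_a\ell(\rho_a/\hat\sigma_a)=n\beta$. Call $a$ *open* if $N_a<n\beta\hat h_a$, or equivalently $\rho_a>\hat\Delta_a$. While some alternative is open and fewer than $\lfloor n/2\rfloor$ samples have been used in total, sample the open alternative with the largest radius.

**Step 2.** While some alternative has $N_a<\min\{nw_a,M\}$, sample one such alternative.

**Step 3.** Freeze $\vec w$. Give each remaining sample to an alternative with $N_a<nw_a$.

Step 2 uses at most $kM\le n/2$ samples, so it finishes within the budget. Step 3 always has an eligible alternative because $\sum_aw_a=1$.

Step 1 collects samples in the ratios of EI. Its preference for wide confidence intervals follows Gabillon et al. (2012), and tuning such intervals to a difficulty level goes back to Audibert et al. (2010). Steps 2 and 3 are a form of allocation tracking (Garivier and Kaufmann 2016).

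**Lemma 4** *The policy $\pi(\mathscr C)$ is rate-optimal on $\mathscr C$.*

*Proof.* Let $\theta\in\mathscr C$. Since $n_0\to\infty$, the estimates used after Step 0 converge to $\theta$ almost surely, uniformly over the run. For large $n$, they all lie in the open set $\mathscr C$. In Step 1 we then have $\beta\le\hat{\mathscr R}^*$, so an open alternative satisfies $N_a<np_a^*(\hat\theta)$ by Lemma 1.

Thus every sample after Step 0 goes to an alternative with $N_a<n(p_a^*(\theta)+o(1))$. The final proportions are at most $p_a^*(\theta)+o(1)$ and sum to one, so they converge to $\vec p^{\,*}(\theta)$. Apply Lemma 2. ∎

Three more lemmas control the atypical runs. Let $D_a(m)$ be the divergence (6) of the normal distribution fitted to the first $m$ samples of $a$ from the true one. We write $D_a=D_a(N_a)$. For $\eta>0$, define the event

$$G_n(\eta)\triangleq\Big\{\sum_am_aD_a(m_a)<n\eta\ \text{ for all integers }n_0\le m_1,\dots,m_k\le n\Big\}.$$

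Jourdan et al. (2023) give time-uniform bounds for such sums. The following simple bound is enough here.

**Lemma 5** *For every $\theta\in\Theta$, the complement of $G_n(\eta)$ has probability at most $e^{-n\eta+o(n)}$.*

*Proof.* We have $2mD_a(m)=Z^2+V-m-m\log(V/m)$, where $Z$ is standard normal and $V\sim\chi^2_{m-1}$ is independent of $Z$. Fix $\lambda\in(0,1)$, and put $x=m/2$ and $q=1-\lambda$. For $qx>1/2$, direct integration gives

$$\mathbb E_\theta\, e^{\lambda mD_a(m)}=(x/e)^{\lambda x}q^{-qx}\,\frac{\Gamma(qx-1/2)}{\Gamma(x-1/2)}.$$

By Stirling's formula, this tends to $1/q$ as $m\to\infty$. For large $n$, independence, Markov's inequality and a union bound give the bound $n^k(2/q)^ke^{-\lambda n\eta}$. Let $\lambda\uparrow1$. ∎

**Lemma 6** *For every $a$, every real $x$, and every $d\ge0$,*

$$(\bar Y_a-\mu_a)^2\le2\sigma_a^2D_a,\qquad\ell\big((\bar Y_a-\mu_a)/\hat\sigma_a\big)\le D_a, \tag{10}$$

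$$\ell\big((\bar Y_a-x)/\hat\sigma_a\big)\le2D_a+(x-\mu_a)^2/\sigma_a^2, \tag{11}$$

$$\ell(d/\sigma_a)\le2\ell(d/\hat\sigma_a)+D_a. \tag{12}$$

*Proof.* The first inequality is immediate from (6). Minimizing (6) over its last argument shows that $\ell((\bar Y_a-x)/\hat\sigma_a)\le D(\bar Y_a,\hat\sigma_a;x,\sigma_a)$. Taking $x=\mu_a$ completes (10). Using $(\bar Y_a-x)^2\le2(\bar Y_a-\mu_a)^2+2(x-\mu_a)^2$ gives (11).

For (12), let $v=\hat\sigma_a^2/\sigma_a^2$ and $z=d^2/\hat\sigma_a^2$. Then $1+vz\le\max\{1,v/2\}(1+z)^2$. Moreover, $\log(v/2)\le v/2-1\le v-1-\log v\le2D_a$. Taking logarithms proves (12). ∎

**Lemma 7** *Suppose that $\rho\ge\hat\Delta_a$, and that $|\bar Y_c-\mu_c|<\max\{\rho,\hat\Delta_c\}$ for every $c$. Then $\Delta_a<3\rho$.*

*Proof.* The leader $i$ has $\hat\Delta_i\le\hat\Delta_a\le\rho$, and every other $c$ has $\bar Y_c+\hat\Delta_c=\bar Y_i$. Hence all true means are below $\bar Y_i+\rho$. Also, $\mu_a>\bar Y_a-\rho\ge\bar Y_i-2\rho$. This proves the claim for $a\ne a^*$.

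If $a=a^*$, let $c$ be its partner. By (9), their sample means differ by at most $\rho$, and each has error less than $\rho$. Thus $\Delta_{a^*}\le\mu_{a^*}-\mu_c<3\rho$. ∎

We can also pass from sample means to posterior means. On $G_n(\eta)$, (10) gives $|\bar Y_a|=O(n^{1/4})$. The posterior mean therefore differs from $\bar Y_a$ by $O((1+|\bar Y_a|)/n_0)=O(n^{-1/4})$.

Say that a run is *separated* if the final sample mean of $a^*$ exceeds all the others by a positive constant that does not depend on $n$ or on the run. By Lemma 5, to prove $\underline e(\theta)\ge\eta$ it suffices to show that all runs in $G_n(\eta)$ are separated for large $n$.

### 4.1 Optimality above a Given Rate

Let $e_{\rm eq}(\theta)\triangleq\min_{a\ne a^*}\Delta_a^2/(2k(\sigma_a^2+\sigma_{a^*}^2))$, the frequentist exponent of equal allocation (Glynn and Juneja 2004).

**Theorem 2** *Let $\gamma>0$. The policy $\pi(\mathscr A_\gamma)$ is rate-optimal on $\mathscr A_\gamma$ and has the following properties.*

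1. *If $\mathscr R^*(\theta)\ge350\gamma$, then $\underline e(\theta)=\overline e(\theta)=\gamma$.*
2. *For every $\theta\in\Theta$, $\underline e(\theta)\ge\min\{\gamma,e_{\rm eq}(\theta)/18\}>0$.*

*Proof.* By Lemma 4 and Theorem 1, only the lower bounds on $\underline e$ remain. Throughout, $n$ is large.

*Part 1.* Work on $G_n(\gamma)$. We show that Step 1 ends with no open alternative, that it ends with $\beta=9\gamma$, and that later samples cannot overturn its leader.

First, since $\beta\ge\gamma$, (10) gives $|\bar Y_c-\mu_c|<\rho_c$ for all $c$ throughout Step 1. When $a$ is chosen, we have $\rho_a>\hat\Delta_a$ and $\rho_c\le\max\{\rho_a,\hat\Delta_c\}$ for all $c$. Lemma 7 gives $\Delta_a<3\rho_a$. By (12) and (1),

$$N_a/h_a\le2N_a\ell(3\rho_a/\hat\sigma_a)+N_aD_a\le18n\beta+n\gamma\le163n\gamma .$$

Lemma 1 gives $\gamma H\le1/350$. Steps 0 and 1 therefore use at most $k(n_0+1)+163n/350<\lfloor n/2\rfloor$ samples, so Step 1 ends with no open alternative.

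Second, consider the end of Step 1. We have $\rho_c\le\hat\Delta_c$ for all $c$, so Lemma 7 with $\rho=\hat\Delta_a$ gives $\Delta_a<3\hat\Delta_a$ for every $a$. Also, $D_a<n\gamma/N_a\le1/\hat h_a$. By (12) and (1), $1/h_a\le19/\hat h_a$. Lemma 1 now yields

$$\hat{\mathscr R}^*\ge\frac1{2\hat H}\ge\frac1{38H}\ge\frac{\mathscr R^*(\theta)}{38}>9\gamma .$$

Hence $\beta=9\gamma$ at this time, and $N_a\ge9n\gamma\hat h_a$ for all $a$.

Third, keep unprimed symbols for the end of Step 1, and use primes for the end of the run. Let $\vec x$ be either $(\mu_a)_a$ or $(\bar Y'_a)_a$, and put $u_a=|\bar Y_a-x_a|/\hat\Delta_a$. By (1), (10), (11) and $N_a\le N_a'$,

$$9n\gamma\sum_a\min\{u_a,1\}^2\le\sum_aN_a\ell\Big(\frac{\bar Y_a-x_a}{\hat\sigma_a}\Big)\le2\sum_aN_aD_a+2\sum_aN'_aD'_a<4n\gamma .$$

Thus $\sum_au_a^2<4/9$. For the leader $i$ and any $a\ne i$, we obtain $u_i+u_a<\sqrt{8/9}<0.95$. Since $\hat\Delta_i\le\hat\Delta_a$,

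$$x_i-x_a\ge(1-u_i-u_a)\hat\Delta_a>\Delta_a/60 .$$

The first choice of $\vec x$ shows that $i=a^*$. The second shows that the run is separated.

*Part 2.* Fix $0<\eta<\min\{\gamma,e_{\rm eq}/18\}$ and work on $G_n(\eta)$. Estimates now refer to the end of Step 2. Call an alternative *heavy* if $N_a\ge M$ at that time, and *light* otherwise.

A light alternative has $N_a\ge nw_a$ and is not sampled again. If one exists, then $w_a<1/k$, so $\vec w=\vec p^{\,*}(\hat\theta)$ and $\hat{\mathscr R}^*>\gamma$. Lemma 1 gives $N_a\ge n\gamma\hat h_a$, and (10) gives

$$|\bar Y_a-\mu_a|<\hat\Delta_a\quad\text{for every light }a. \tag{13}$$

For heavy $c$, (10) bounds the error of the sample mean by $\sigma_c\sqrt{2n\eta/M}$, both now and at the end of the run. By the choice of $\eta$, there is a constant $\xi<1/3$ such that this is at most $\xi\Delta_a$ whenever $a\ne a^*$ and $c\in\{a,a^*\}$.

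Suppose the leader is some $a\ne a^*$. The alternatives $a$ and $a^*$ cannot both be heavy, since $2\xi<1$. The other cases are also impossible:

- If only $a^*$ is light, (13) gives $\mu_{a^*}<\bar Y_a\le\mu_a+\xi\Delta_a$.
- If only $a$ is light, (13) gives $\mu_a>\bar Y_{a^*}\ge\mu_{a^*}-\xi\Delta_a$.
- If both are light, the segment joining $\bar Y_a$ to $\mu_a$ meets the segment joining $\bar Y_{a^*}$ to $\mu_{a^*}$. Using a common point in (2) for $\hat\theta$, and then (10), gives $n\gamma<n\hat{\mathscr R}^*\le N_aD_a+N_{a^*}D_{a^*}<n\eta$.

So the leader is $a^*$. Fix $a\ne a^*$ and let $d=\bar Y_{a^*}-\bar Y_a$. Both $\hat\Delta_a$ and $\hat\Delta_{a^*}$ are at most $d$.

If both alternatives are heavy, their final difference is at least $(1-2\xi)\Delta_a$. If both are light, it equals $d$, and (13) gives $d>\Delta_a/3$. If only $a^*$ is light, (13) gives

$$\bar Y_{a^*}>(\mu_{a^*}+\bar Y_a)/2\ge\mu_a+(1-\xi)\Delta_a/2,$$

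so the final difference exceeds $(1-3\xi)\Delta_a/2$. The remaining case is symmetric. The run is therefore separated. ∎

Theorems 1 and 2 show that $\pi(\mathscr A_\gamma)$ has the largest exponent permitted by rate optimality on $\mathscr A_\gamma$, simultaneously at all instances with $\mathscr R^*\ge350\gamma$ or $e_{\rm eq}\ge18\gamma$. No bounds on the means or variances are needed.

As an illustration, take two alternatives with means $0$ and $5$ and unit variances, the example of Du, Gao, and Ryzhov (2025). By symmetry, the optimal allocation is equal, with $\mathscr R^*\approx0.80$ and $e_{\rm eq}=3.125$. Every policy that is rate-optimal on $\mathscr A_{0.001}$ converges to equal allocation on this instance. Nevertheless, the best frequentist exponent among these policies is exactly $0.001$.

### 4.2 Optimality outside an Indifference Zone

For $\mathscr B_\delta$, the bound of Theorem 1 allows several alternatives to be misjudged at once. The next theorem shows that it accounts for the cheapest way to cause an error when $\delta$ is small.

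**Theorem 3** *Fix $\theta$ with $\mu_1>\dots>\mu_k$, and let*

$$W\triangleq\min_{1\le j\le k}\frac{\max\{1,j-1\}}{2\sigma_j^2}.$$

*For all sufficiently small $\delta>0$, every policy that is rate-optimal on $\mathscr B_\delta$ has $\overline e(\theta)\le W\delta^2$. The policy $\pi(\mathscr B_\delta)$ is rate-optimal on $\mathscr B_\delta$ and has $\underline e(\theta)\ge(1-o(1))W\delta^2$ as $\delta\to0$.*

*Proof.* If $\delta$ is smaller than all differences of consecutive means, then $r_j=\max\{1,j-1\}$ in Theorem 1. The first claim follows from $\ell(z)\le z^2/2$. Rate optimality is Lemma 4.

Fix $\zeta\in(0,1)$, let $\eta=(1-\zeta)W\delta^2$, and work on $G_n(\eta)$ with $\delta<1/(4k)$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$, uniformly over large $n$ and over runs in $G_n(\eta)$.

Consider the end of Step 2. In this proof, call $a$ light if $N_a<\delta n$, and heavy otherwise. A heavy alternative has $D_a<\eta/\delta=O(\delta)$, so its estimates equal $(\mu_a,\sigma_a)+o(1)$, both now and at the end of the run. If all alternatives are heavy, the run is separated. It remains to rule out light alternatives.

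Suppose one exists. Since $\delta n\le M$ and Step 2 has ended, each light $a$ has $w_a\le N_a/n<\delta$. Hence $\hat\theta\in\mathscr B_\delta$, and not all alternatives are light. With $g\triangleq\hat{\mathscr R}^*$, Lemma 1 gives

$$g\hat h_a\le N_a/n<\delta\quad\text{for every light }a. \tag{14}$$

We first show that $g=O(\delta)$. Choose a light $a$ and a heavy $c$, one of which is the leader. Then $\hat\Delta_a\le|\bar Y_a-\bar Y_c|$. By (14) and (11) with $x=\bar Y_c$,

$$g\le(N_a/n)\big(2D_a+O(1)\big)\le2\eta+O(\delta)=O(\delta).$$

Next, let $j$ be the smallest index of a heavy alternative. The sample mean of any other heavy $a$ lies below $\bar Y_j$ by a positive constant, so $\hat h_a=O(1)$. Together with (14), this gives $g(\hat H-\hat h_j)=O(\delta)$. Applying (3) to $\hat\theta$ with $\lambda=1-\sqrt\delta$ yields $g\hat h_j\ge1-o(1)$. Since $\hat\Delta_j>\delta$,

$$g\ge(1-o(1))\,\ell(\hat\Delta_j/\hat\sigma_j)\ge(1-o(1))\frac{\delta^2}{2\sigma_j^2}. \tag{15}$$

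The first inequality and $g=O(\delta)$ also show that $\hat\Delta_j=o(1)$. Hence the leader $i$ has $\bar Y_i=\mu_j+o(1)$ and $\hat\Delta_i=o(1)$.

Finally, at least $\max\{1,j-1\}$ light alternatives satisfy $|\bar Y_a-\mu_a|\ge\hat\Delta_a$:

- If $j\ge2$, every $a<j$ is light, and $\hat\Delta_a\le\bar Y_i-\bar Y_a+o(1)\le\mu_a-\bar Y_a$.
- If $j=1$, its partner $a$ has $\bar Y_a=\mu_1+o(1)$ and $\hat\Delta_a=o(1)$ by (9). Since $\mu_a<\mu_1$, this alternative is light and satisfies the inequality.

By (10) and (14), each of these alternatives has $N_aD_a\ge N_a/\hat h_a\ge ng$. Then (15) gives $\sum_aN_aD_a\ge(1-o(1))nW\delta^2$, which exceeds $n\eta$ for small $\delta$. This contradicts $G_n(\eta)$. Thus $\underline e(\theta)\ge(1-\zeta)W\delta^2$ for all small $\delta$, and $\zeta$ was arbitrary. ∎

The constant $W$ has a direct interpretation. Alternative $j\ge2$ is selected when the $j-1$ better ones all appear to have tiny variances and means just below $\mu_j-\delta$. Each of them adds about $\delta^2/(2\sigma_j^2)$ to the exponent, however far above $\mu_j$ its true mean lies. A poor alternative with a large variance can therefore determine the error rate.

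## 5 CONCLUSION

This paper studies what Bayesian rate optimality implies for the frequentist PFS under normal sampling with unknown variances. Optimality on all instances with rate above $\gamma$ limits the frequentist exponent to $\gamma$, and this value is attained on all instances with rate at least $350\gamma$. Optimality outside a small indifference zone gives an explicit exponent of order $\delta^2$ at instances with distinct means. Both results come from the logarithmic weights shared by EI and the unknown-variance allocation. The known-variance allocation gives exponent zero on the same classes.

We have not optimized the constant $350$, and its smallest possible value remains open. The lower bounds on the PFS apply whether or not the budget is known in advance, but our matching policies use it. Whether that knowledge is necessary is also open.
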